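\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\bibpunct{(}{)}{;}{a}{}{,}
\def\T{{\mathrm{\scriptscriptstyle T}}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\RV}{\mathrm{RV}}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\allowdisplaybreaks

\begin{document}

\title{\bf Sharp joint sensitivity analysis for path-specific effects
in the Baron--Kenny approach with unmeasured confounding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With causally ordered blocks of mediators, a sequence of linear regressions splits the effect of an exposure into a direct effect and one path-specific effect per block. The same unmeasured confounders bias all of these effects. For one block, Zhang and Ding gave a sharp sensitivity analysis based on partial correlations. It relies on nonconvex optimization, and they left path-specific effects open. We extend their omitted-variable bias theorem to any number of blocks and determine the joint identified set of all the effects, allowing for vector exposures, vector outcomes, and arbitrarily many confounders. Our main theorem shows that this set is convex for all observed distributions and all sensitivity bounds if and only if the dimension of every block is at least the combined dimension of the exposure and the outcome. In that case, linear matrix inequalities whose size does not depend on the number of mediators describe the set exactly. With scalar blocks, deciding whether the set meets a polyhedron is NP-hard. For a scalar exposure and outcome, we also give explicit sharp bounds on each effect, whatever the block dimensions. With one block, they yield a closed-form robustness value for the indirect effect and show that assuming a single confounder overstates it by a factor of at most $\sqrt2$. This constant cannot be improved.
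\end{abstract}

\noindent{\bf Keywords}: causal inference; hidden convexity; omitted-variable bias; partial identification; robustness value; semidefinite programming

\section{Introduction}

\subsection{Path-specific effects and unmeasured confounding}

The approach of \citet{baron1986} reads direct and indirect effects off linear regressions. When the mediators fall into causally ordered blocks, entering the blocks one at a time divides the indirect effect into path-specific effects \citep{avin2005,vanderweele2014,zhou2022}. Substantive conclusions often involve several of these effects, for example that one pathway is stronger than another. An unmeasured confounder moves all the effects together, so separate sensitivity bounds do not tell us whether such a conclusion is robust.

The closest earlier work is \citet{zhang2022}, who build on the partial $R^2$ approach of \citet{cinelli2020}. Their Theorem 2 is a sharp omitted-variable bias (OVB) formula for one regression with vector outcome, exposure, and confounder. For one block of mediators, their Propositions 2 and 4 give the ranges of the bias terms in the direct effect and, separately, in the indirect effect. They optimize over these ranges numerically, without a guarantee of global optimality. For joint hypotheses, they propose a nonlinear semidefinite program whose size grows with the number of mediators. They list path-specific effects and high-dimensional mediators as open problems, and use simulation to study the cost of assuming a single confounder.

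Other work addresses different targets or sensitivity models. Partial $R^2$ methods are available for disparity decompositions \citep{park2023}, instrumental variables \citep{freidling2023}, and linear functionals of a nonparametric regression \citep{chernozhukov2022}. \citet{ding2016} and \citet{ohnishi2026} give nonparametric bounds under mediator--outcome confounding with one stage of mediation. For ordered mediators, \citet{zhou2023} give bias formulas in the style of \citet{vanderweele2010}, and \citet{frauen2023} study a marginal sensitivity model that excludes mediator--outcome confounding. We know of no earlier description of the joint identified set of path-specific effects under partial $R^2$ bounds.

\subsection{Our contributions}

We keep the sensitivity model of \citet{zhang2022}: for each block of observed variables, we bound the proportion of residual variance that the confounders explain given the preceding blocks. We also keep their notion of sharpness and impose no further assumptions.

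First, Theorem \ref{thm:ovb} extends their OVB theorem from one regression to any number of nested regressions that omit the same variables. It involves only parameters that follow the causal order.

Second, Theorem \ref{thm:main}, our main result, gives the exact joint identified set of the direct effect and the path-specific effects of all blocks. These effects are products of coefficients that are themselves nonlinear in the sensitivity parameters. Nevertheless, the set is convex, with a small semidefinite representation, once each block has dimension at least $\dim(a)+\dim(y)$, where $a$ is the exposure and $y$ the outcome. We prove that this threshold is optimal for all $\dim(a)$ and $\dim(y)$. To our knowledge, the convexity is new even for the pair of Baron--Kenny direct and indirect effects. Proposition \ref{prop:hard} shows that joint analysis is NP-hard with scalar blocks.

Third, Theorem \ref{thm:single} gives explicit sharp bounds for each effect, for scalar $a$ and $y$ and blocks of any dimension. Corollary \ref{cor:rv} then gives the robustness value of the Baron--Kenny indirect effect in closed form, together with the exact worst-case cost of assuming a single confounder.

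Several ideas in the proofs come from elsewhere. \citet{chernozhukov2022} write a bias as the inner product of a regression error and a Riesz representer error; we follow the Gram matrix of these two errors from one regression to the next. Our recursion is of the kind used in Schur parameterizations of positive definite matrices \citep{constantinescu1996}. Replacing a matrix variable by its Gram matrix is standard in quadratic matrix programming \citep{beck2012}, but a dimension count alone would require blocks twice as large as our threshold. We close that gap with Lemma \ref{lem:round}, a hidden convexity statement about orthogonal matrices. It is similar in spirit to results of \citet{ramachandran2023}, and it uses the invertibility of quasidefinite matrices \citep{vanderbei1995}.

\subsection{Overview of the method for practitioners}

Suppose the exposure and outcome are scalars. Given a bound on each partial $R^2$, our results address two tasks.
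\begin{enumerate}
\item[(P1)] Bound the total effect, the direct effect, or one path-specific effect. Theorem \ref{thm:single} does this with two scalar recursions and at most a one-dimensional convex problem.
\item[(P2)] Bound a contrast of the effects, or decide whether confounding can produce several null effects at once. By Theorem \ref{thm:main}, this is a semidefinite program. Its answer is always valid, and it is sharp if every block has at least two mediators.
\end{enumerate}
Both tasks use only three observed numbers per block.

\subsection{Notation and definitions}

All variables have finite second moments, and all regressions are population least squares regressions. Write $y_{\perp x}$ for the residual of $y$ on $x$. For a vector $z$ that includes the constant $1$, \citet{zhang2022} define
\[
R_{y\sim x\mid z}=\cov(y_{\perp z})^{-1/2}\cov(y_{\perp z},x_{\perp z})\cov(x_{\perp z})^{-1/2}.
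\]
Let $\|\cdot\|$ be the Euclidean or spectral norm. Then $\|R_{y\sim x\mid z}\|^2$ is the largest partial $R^2$ of a linear combination of $y$ on $x$ given $z$, which we write as $R^2_{y\sim x\mid z}$ for scalar $y$.

Matrix square roots are symmetric, and $A\preceq B$ means that $B-A$ is positive semidefinite. The Gram matrix of $X$ is $X^\T X$. Throughout,
\[
p=\dim(a)+\dim(y).
\]
We partition a matrix with $p$ columns as $X=(X^a,X^y)$, and a symmetric $p\times p$ matrix $P$ into blocks $P^{aa},P^{ay},P^{ya},P^{yy}$.

\section{Omitted-variable bias in nested least squares}

Section \ref{sec:review} reviews the formula for one regression. Section \ref{sec:effects} defines the effects of interest, and Section \ref{sec:ovb} gives their biases. All proofs are in the Supplementary Material.

\subsection{Review of the OVB formula for one regression}\label{sec:review}

Let $c$ be the observed covariates, including the constant $1$, and let $u$ be the unmeasured confounders. Let $\tau_0$ and $\tilde\tau_0$ be the coefficients of $a$ in the regressions of $y$ on $(a,c,u)$ and on $(a,c)$. Theorem 2 of \citet{zhang2022} states that
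\begin{equation}\label{eq:zd}
\tilde\tau_0-\tau_0=\cov(y_{\perp a,c})^{1/2}R_{y\sim u\mid a,c}\,
\cov(u_{\perp a,c})^{-1/2}\cov(u_{\perp c})^{1/2}R_{a\sim u\mid c}^\T\,\cov(a_{\perp c})^{-1/2},
\end{equation}
and that the observables restrict neither the two $R$ matrices nor $\cov(u_{\perp c})$. We could apply \eqref{eq:zd} to each regression in a mediation analysis, but the parameters of the different applications would constrain each other. A joint analysis must account for these constraints.

\subsection{Baron--Kenny approach with ordered mediators}\label{sec:effects}

Let $m_1,\dots,m_K$ be ordered blocks of mediators, with $d_k=\dim(m_k)\ge1$. Put $m_0=a$, $m_{K+1}=y$, $x_{-1}=c$, and $x_k=(c,m_0,\dots,m_k)$. Assume that
\[
D_k=\cov\{(m_k)_{\perp x_{k-1}}\}\qquad(0\le k\le K+1)
\]
are invertible. A confounder is any random vector $u$ such that $(a,m_1,\dots,m_K,y,u)_{\perp c}$ has an invertible covariance matrix. Its dimension $q$ is arbitrary, and we may enlarge the probability space to construct it.

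Let $\tau_k$ be the coefficient of $a$ in the regression of $y$ on $(x_k,u)$, for $0\le k\le K$. For $k\ge1$, let $\theta_k$ be the coefficient of $m_k$ in that regression, and let $\beta_k$ be the coefficient of $a$ in the regression of $m_k$ on $(x_{k-1},u)$. The formula of \citet{cochran1938} gives
\[
\psi_k:=\theta_k\beta_k=\tau_{k-1}-\tau_k,\qquad \tau_0=\tau_K+\psi_1+\dots+\psi_K .
\]
A tilde denotes the same quantity with $u$ omitted.

In a recursive linear structural model in which $(c,u)$ accounts for all confounding, $\tau_0$ is the total effect and $\tau_K$ is the direct effect. The path-specific effect $\psi_k$ collects all paths whose first arrow is $a\to m_k$. Since $\tau=(\tau_0,\dots,\tau_K)$ is an invertible linear function of $(\psi_1,\dots,\psi_K,\tau_K)$, we work with $\tau$. The usual Baron--Kenny approach has $K=1$.

\subsection{A joint OVB formula}\label{sec:ovb}

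The covariance matrices of $u$ appear in \eqref{eq:zd} because its two $R$ matrices use different coordinates for the confounder. We avoid this by carrying one coordinate system along the causal order.

\begin{definition}\label{def:R}
Let $e_k=D_k^{-1/2}(m_k)_{\perp x_{k-1}}$ and $z_{-1}=\cov(u_{\perp c})^{-1/2}u_{\perp c}$. For $k=0,\dots,K+1$, define
\[
R_k=\cov(e_k,z_{k-1}),\qquad T_k=(I-R_k^\T R_k)^{1/2},\qquad z_k=T_k^{-1}(z_{k-1}-R_k^\T e_k).
\]
\end{definition}

By induction, $T_k^2$ is the invertible covariance matrix of $(z_{k-1})_{\perp x_k}$, and $z_k$ is an invertible linear transformation of $u_{\perp x_k}$ with covariance $I$. Hence $R_k$ equals $R_{m_k\sim u\mid x_{k-1}}$ times an orthogonal matrix, and the two have the same norm. The observed data enter through the $d_k\times p$ matrices
\[
W_k=(W_k^a,W_k^y)=\bigl(D_k^{-1/2}\tilde\beta_k,\ D_k^{1/2}\tilde\theta_k^\T\bigr)\qquad(1\le k\le K).
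\]

\begin{theorem}\label{thm:ovb}
Define $q\times p$ matrices $F_0,\dots,F_K$ by
\begin{equation}\label{eq:rec}
F_{k-1}=T_kF_k+R_k^\T W_k\quad(1\le k\le K),\qquad
F_0^a=T_0^{-1}R_0^\T D_0^{-1/2},\qquad F_K^y=R_{K+1}^\T D_{K+1}^{1/2}.
\end{equation}

(i) We have
\begin{align}
\tau_k&=\tilde\tau_k-(F_k^y)^\T F_k^a&&(0\le k\le K),\label{eq:tau}\\
\psi_k&=(W_k^y-R_kT_k^{-1}F_k^y)^\T(W_k^a-R_kF_{k-1}^a)&&(1\le k\le K).\label{eq:psi}
\end{align}

(ii) Given the observables and any $q\ge1$, the parameters $R_0,\dots,R_{K+1}$ can be arbitrary matrices of sizes $\dim(m_k)\times q$ with norms less than $1$.
\end{theorem}

The recursion \eqref{eq:rec} determines $F_k^a$ forward from the exposure and $F_k^y$ backward from the outcome. Theorem \ref{thm:ovb}(i) says that each bias is their inner product, and Theorem \ref{thm:ovb}(ii) says that the formula is sharp for all the regressions at once. The case $K=0$ is \eqref{eq:zd} in the coordinates of Definition \ref{def:R}.

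\section{Joint sensitivity analysis for direct and path-specific effects}

\subsection{The joint identified set}

Fix $\rho_0,\dots,\rho_{K+1}\in[0,1)$ and consider the sensitivity model
\begin{equation}\label{eq:model}
\|R_{m_k\sim u\mid x_{k-1}}\|^2\le\rho_k\qquad(0\le k\le K+1).
\end{equation}
A randomized exposure has $\rho_0=0$. The \emph{identified set} $\mathcal I$ consists of the values of $\tau$ generated by all confounders, of any dimension, that satisfy \eqref{eq:model}.

Write $s_k=\rho_k^{1/2}$, $t_k=(1-\rho_k)^{1/2}$, and $Q_k=W_k^\T W_k$. Consider the following system in $p\times p$ matrices $P_k$, $Y_k$, $Z_k$, where $P_k$ and $Y_k$ are symmetric:
\begin{gather}
\tau_k=\tilde\tau_k-P_k^{ya}\qquad(0\le k\le K),\label{eq:s1}\\
P_0^{aa}\preceq\frac{\rho_0}{1-\rho_0}D_0^{-1},\qquad P_K^{yy}\preceq\rho_{K+1}D_{K+1},\qquad P_K\succeq0,\label{eq:s2}\\
P_{k-1}=P_k+\rho_k(Q_k-Y_k)+s_kt_k(Z_k+Z_k^\T)\qquad(1\le k\le K),\label{eq:s3}\\
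Y_k\preceq P_k,\qquad G_k:=\begin{pmatrix}Y_k&Z_k\\Z_k^\T&Q_k\end{pmatrix}\succeq0\qquad(1\le k\le K).\label{eq:s4}
\end{gather}
Let $\mathcal C$ be the set of $\tau$ for which \eqref{eq:s1}--\eqref{eq:s4} has a solution. The system consists of linear equations and linear matrix inequalities, so $\mathcal C$ is convex.

\begin{theorem}\label{thm:main}
Allow $a$, $y$, and $m_1,\dots,m_K$ to be vectors.

(i) A point $\tau$ belongs to $\mathcal I$ if and only if \eqref{eq:s1}--\eqref{eq:s4} has a solution with $\mathrm{rank}(G_k)\le d_k$ for those $k$ with $d_k<p$. Every point of $\mathcal I$ is attained by a confounder of dimension $2p$.

(ii) We always have $\mathcal I\subseteq\mathcal C$. If $d_k\ge p$ for $1\le k\le K$, then $\mathcal I=\mathcal C$, and so $\mathcal I$ is convex.

(iii) Fix any dimensions of $a,y,m_1,\dots,m_K$ such that $d_k<p$ for some $k$. There are Gaussian observables with these dimensions and bounds $\rho_0,\dots,\rho_{K+1}$ for which $\mathcal I$ is not convex.
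\end{theorem}

Theorem \ref{thm:main}(i) removes the unknown dimension of $u$ from the problem. Its proof is constructive: it converts a solution of the system into a confounder. Parts (ii) and (iii) identify the exact condition on the dimensions that guarantees convexity. For scalar $a$ and $y$, the condition is that each block has at least two mediators, and the matrix inequalities have order at most four.

Proposition \ref{prop:Q} expresses the inputs of the system in familiar terms.

\begin{proposition}\label{prop:Q}
We have $Q_k^{ya}=\tilde\psi_k$, $Q_k^{yy}=\cov(y_{\perp x_{k-1}})-\cov(y_{\perp x_k})$, and
\[
Q_k^{aa}=\cov(a_{\perp c,m_1,\dots,m_k})^{-1}-\cov(a_{\perp c,m_1,\dots,m_{k-1}})^{-1}.
\]
\end{proposition}

Thus we only need regressions with $a$ or $y$ as the response. However many mediators there are, their covariance matrix plays no separate role.

\subsection{Report the sensitivity analysis results}

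When all $d_k\ge p$, the sharp bounds on a linear function of the effects are its minimum and maximum subject to \eqref{eq:s1}--\eqref{eq:s4}. Examples with scalar $a$ and $y$ are the contrast $\psi_1-\psi_2$ and the sum of $\psi_k$ over any set of blocks. These are semidefinite programs with $O(Kp^2)$ variables, and every local optimum is global.

We can also report a joint robustness value. Let $\mathcal N$ be a convex set of values of $\tau$ that contradict a conclusion, such as $\{\psi_1=\psi_2=0\}$ or $\{\psi_1\le\tau_K\}$. Set all bounds in \eqref{eq:model} equal to $\rho$, and define the robustness value of $\mathcal N$ as the infimum of $\rho$ such that $\mathcal I$ meets $\mathcal N$. Since $\mathcal I$ grows with $\rho$, bisection reduces its computation to convex feasibility problems.

\subsection{Scalar mediators: what changes?}

Appending independent noise coordinates to a block does not change the system, by Proposition \ref{prop:Q}. So when some blocks are small, $\mathcal C$ is the identified set of the study in which they are padded to dimension $p$. Bounds computed from $\mathcal C$ remain valid but may be conservative. Proposition \ref{prop:hard} shows that exact joint analysis can then be intractable.

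\begin{proposition}\label{prop:hard}
Let $a,y,m_1,\dots,m_K$ be scalars, with $K$ part of the input. Given their rational covariance matrix, rational bounds $\rho_k$, and a rational polyhedron $\mathcal N$, it is NP-hard to decide whether $\mathcal I$ meets $\mathcal N$.
\end{proposition}

\section{Sensitivity analysis for one effect at a time}

In this section, $a$ and $y$ are scalars. The individual effects have simple sharp bounds even in the setting of Proposition \ref{prop:hard}.

\subsection{Explicit sharp bounds}

Write $W_k=(v_k,w_k)$, so that $\|v_k\|^2=Q_k^{aa}$, $\|w_k\|^2=Q_k^{yy}$, and $w_k^\T v_k=\tilde\psi_k$. Define
\begin{align*}
\lambda_0&=\frac{s_0}{t_0D_0^{1/2}},&\lambda_k&=\frac{\lambda_{k-1}+s_k\|v_k\|}{t_k},\\
\mu_K&=s_{K+1}D_{K+1}^{1/2},&\mu_{k-1}&=
\begin{cases}t_k\mu_k+s_k\|w_k\|,&\text{if }s_k\mu_k\le t_k\|w_k\|,\\
(\mu_k^2+\|w_k\|^2)^{1/2},&\text{otherwise},\end{cases}
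\end{align*}
for $1\le k\le K$. Put $r_k=s_k\lambda_{k-1}$, $r_k'=s_k\mu_k/t_k$, and
\[
h_k(\omega)=\Bigl[r_k^2\|w_k\|^2+r_k'^2\|v_k\|^2+2r_kr_k'\bigl\{\omega\tilde\psi_k+(1-\omega^2)^{1/2}(\det Q_k)^{1/2}\bigr\}\Bigr]^{1/2}.
\]

\begin{theorem}\label{thm:single}
Consider the model \eqref{eq:model} with scalar $a$ and $y$ and any $d_1,\dots,d_K$.

(i) The range of $\tau_k$ is $[\tilde\tau_k-\lambda_k\mu_k,\ \tilde\tau_k+\lambda_k\mu_k]$. Requiring $u$ to be a scalar does not change it.

(ii) The range of $\psi_k$ is
\[
\Bigl[\tilde\psi_k+\min_{\omega\in\Omega}\{r_kr_k'\omega-h_k(\omega)\},\quad
\tilde\psi_k+\max_{\omega\in\Omega}\{r_kr_k'\omega+h_k(\omega)\}\Bigr],
\]
where $\Omega=\{-1,1\}$ if $d_k=1$ or $u$ is required to be a scalar, and $\Omega=[-1,1]$ otherwise.
\end{theorem}

Theorem \ref{thm:single}(i) includes the total and direct effects. In Theorem \ref{thm:single}(ii), $h_k$ is concave on $[-1,1]$, so each endpoint requires at most a convex problem in one variable. For $K=1$, the theorem solves the optimization problems for point estimates that \citet{zhang2022} treat numerically.

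\subsection{The robustness value and the cost of assuming a scalar confounder}

Let $K=1$, $m=m_1$, and $\rho_0=\rho_1=\rho_2=\rho$. Following \citet{zhang2022}, the robustness value of the indirect effect is the least $\rho$ at which $\psi_1$ can equal zero. Denote it by $\RV_{\rm s}$ when $u$ must be a scalar and by $\RV_{\rm v}$ when $u$ is unrestricted. Define
\[
A=\frac{R^2_{a\sim m\mid c}}{1-R^2_{a\sim m\mid c}},\qquad
B=\frac{R^2_{y\sim m\mid a,c}}{1-R^2_{y\sim m\mid a,c}},\qquad
\iota=|\tilde\psi_1|\Bigl\{\frac{\mathrm{var}(a_{\perp c})}{\mathrm{var}(y_{\perp a,m,c})}\Bigr\}^{1/2},
\]
and let $\varphi(r)=\{(r^4+4r^2)^{1/2}-r^2\}/2$ be the transformation used by \citet{cinelli2020}.

\begin{corollary}\label{cor:rv}
Assume $\iota>0$.

(i) We have $\RV_{\rm s}=\varphi(r_{\rm s})$. If $\dim(m)=1$, then $\RV_{\rm v}=\RV_{\rm s}$; otherwise $\RV_{\rm v}=\varphi(r_{\rm v})$. Here
\[
r_{\rm s}=\frac{(A+B+2\iota)^{1/2}-(A+B-2\iota)^{1/2}}{2},\qquad
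r_{\rm v}=\frac{\iota}{\{A+B+2(AB-\iota^2)^{1/2}\}^{1/2}} .
\]

(ii) We have $\RV_{\rm v}\le\RV_{\rm s}\le\sqrt2\,\RV_{\rm v}$. For each $\dim(m)\ge2$, no smaller constant can replace $\sqrt2$.
\end{corollary}

\section{Illustrations}

We compare the formulas with the numerical results of \citet{zhang2022}, using only the summaries they report.

\subsection{A study with a single mediator}

Their Table 1 concerns the effect of positive life events on happiness through gratitude. It gives direct and indirect effects of $0.269$ and $0.215$, with $R^2_{m\sim a}=0.09$ and $R^2_{y\sim m\mid a}=0.25$. Thus $A^{1/2}=0.314$, $B^{1/2}=0.577$, and $\iota=(AB)^{1/2}=0.182$. Corollary \ref{cor:rv} gives the robustness value $\varphi(0.314)=0.27$ for the indirect effect. On the scale of $\iota$, the direct effect is $0.227$. By Theorem \ref{thm:single}(i), its robustness value solves $\rho/(1-\rho)+0.314\rho/(1-\rho)^{1/2}=0.227$, which gives $0.15$. Both values match their numerical answers.

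\subsection{A simulation design with two mediators}

Their simulation design with $\dim(m)=2$ has $\iota=(AB)^{1/2}/2$. Table \ref{tab:sim} lists the four settings with $A=B$. The exact ratios explain their empirical finding that $\RV_{\rm v}/\RV_{\rm s}$ is near $3/4$.

\begin{table}[h]
\centering
\caption{Population robustness values from Corollary \ref{cor:rv}, and averages over 20 simulated samples from Table S1 of \citet{zhang2022}.}\label{tab:sim}
\begin{tabular}{cccccc}
\toprule
&\multicolumn{3}{c}{Exact}&\multicolumn{2}{c}{Simulated}\\
\cmidrule(lr){2-4}\cmidrule(lr){5-6}
$R^2_{a\sim m\mid c}=R^2_{y\sim m\mid a,c}$&$\RV_{\rm s}$&$\RV_{\rm v}$&Ratio&$\RV_{\rm s}$&$\RV_{\rm v}$\\
\midrule
0.1&0.115&0.083&0.72&0.090&0.064\\
0.3&0.213&0.156&0.73&0.236&0.171\\
0.5&0.305&0.227&0.75&0.312&0.232\\
0.7&0.424&0.325&0.77&0.429&0.329\\
\bottomrule
\end{tabular}
\end{table}

Some of their entries with more mediators have ratios below $1/\sqrt2$, such as $0.078/0.119$. Corollary \ref{cor:rv} also holds for sample covariance matrices, so these entries presumably reflect error from the grid search or the local solver.

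\section{Discussion}

As in \citet{zhang2022}, sharpness refers to the coefficients of the long regressions. If the observables are Gaussian, the confounders we construct are jointly Gaussian with them. Every point of $\mathcal I$ then arises from a linear structural model with independent errors across blocks.

Our results concern identification, and they give exact worst-case point estimates when applied to sample moments. We have not treated worst-case $t$ statistics or confidence regions. With high-dimensional mediators, Proposition \ref{prop:Q} reduces the estimation problem to a few residual covariances and exposure coefficients, but estimating them will require further assumptions.

We have studied the decomposition of the total effect by the first arrow of each path. Finer decompositions, exposure--mediator interactions, and nonparametric models remain open. We also do not claim that the confounder dimension $2p$ in Theorem \ref{thm:main}(i) is minimal.

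\newpage
\appendix
\renewcommand{\thelemma}{S\arabic{lemma}}
\renewcommand{\theequation}{S\arabic{equation}}
\setcounter{equation}{0}

\begin{center}\LARGE\bfseries Supplementary material\end{center}

Section \ref{sec:lemmas} collects three lemmas. Sections \ref{sec:pf-thm}--\ref{sec:pf-cor} prove the theorems, the propositions, and the corollary.

\section{Proofs}

\subsection{Some useful lemmas}\label{sec:lemmas}

We repeatedly use a standard fact: two matrices of the same size with the same Gram matrix differ by an orthogonal left factor.

Lemma \ref{lem:saturate} lets us assume that each mediator bound holds with equality in every direction.

\begin{lemma}\label{lem:saturate}
Every $\tau\in\mathcal I$ is generated by a confounder that satisfies \eqref{eq:model} and has $R_kR_k^\T=\rho_kI$ for $1\le k\le K$.
\end{lemma}

\begin{proof}
Let $u$ satisfy \eqref{eq:model} and generate $\tau$. The long residual $\varepsilon_j=(m_j)_{\perp x_{j-1},u}$ equals $D_j^{1/2}(e_j-R_jz_{j-1})$, and so has covariance
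\[
\Sigma_j=D_j^{1/2}(I-R_jR_j^\T)D_j^{1/2}.
\]
Thus \eqref{eq:model} is equivalent to $\Sigma_j\succeq(1-\rho_j)D_j$ for all $j$. Fix $1\le k\le K$ and append to $u$ the vector
\[
u^*=L\varepsilon_k+\zeta,\qquad L=\bigl[\{(1-\rho_k)D_k\}^{-1}-\Sigma_k^{-1}\bigr]^{1/2},
\]
where $\zeta$ is standard normal and independent of all other variables. The joint covariance matrix remains invertible.

For $j<k$, the vector $u^*$ is orthogonal to $(x_j,u)$, so $\tau_j$ and $\varepsilon_j$ do not change. For $k\le j\le K$, the vectors $(x_j,u,u^*)$ and $(x_j,u,\zeta)$ have the same span, so $\tau_j$ and $\varepsilon_{j+1}$ do not change. The new long residual of $m_k$ is $(\varepsilon_k)_{\perp u^*}$, whose covariance is $(\Sigma_k^{-1}+L^2)^{-1}=(1-\rho_k)D_k$. Applying this step for each $k$ proves the lemma.
\end{proof}

Lemma \ref{lem:round} is the key to convexity. It reduces the rank of $G_k$ from at most $2p$ to at most $p$, while changing only the diagonal blocks of $Z_k+Z_k^\T$, in directions that will prove harmless. Define the closed convex cone
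\[
\mathcal K=\{\Delta=\Delta^\T\in\mathbb R^{p\times p}:\ \Delta^{aa}\preceq0,\ \Delta^{yy}\succeq0,\ \Delta^{ya}=0\}.
\]

\begin{lemma}\label{lem:round}
Let $W,Y,Z$ be $p\times p$ matrices with
$\left(\begin{smallmatrix}Y&Z\\Z^\T&W^\T W\end{smallmatrix}\right)\succeq0$.
There is a $p\times p$ matrix $X$ such that
\[
X^\T X=Y,\qquad X^\T W+W^\T X-(Z+Z^\T)\in\mathcal K .
\]
\end{lemma}

\begin{proof}
Let $S=Y^{1/2}$. The block matrix is the Gram matrix of a $2p\times2p$ matrix, which we can write as $(U_1S,U_2W)$ with $U_1^\T U_1=U_2^\T U_2=I$. Hence $Z=SO_0^\T W$, where $O_0=U_2^\T U_1$ has $\|O_0\|\le1$. Define the linear map
\[
\mathcal A(O)=SO^\T W+W^\T OS .
\]
It suffices to find an orthogonal $O$ with $\mathcal A(O)-\mathcal A(O_0)\in\mathcal K$ and to take $X=OS$.

First suppose that $S$ and $W$ are invertible and $\|O_0\|<1$. Let $J=\diag(-I,I)\in\mathcal K$, and consider the convex problem
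\[
\text{maximize }\ \tr\{J\mathcal A(O)\}\quad\text{over }\|O\|\le1\quad
\text{subject to }\ \mathcal A(O)-\mathcal A(O_0)\in\mathcal K .
\]
The feasible set is compact and contains $O_0$, so a maximizer $O^*$ exists. The map $\mathcal A$ is onto the symmetric matrices. Hence, for small $\epsilon>0$, some $O$ with $\|O\|<1$ satisfies $\mathcal A(O)-\mathcal A(O_0)=\epsilon J$. This point meets the equality constraint in $\mathcal K$ and satisfies both matrix inequalities strictly. Slater's condition therefore gives strong duality with dual attainment \citep[Section 5.9]{boyd2004}. That is, there is a symmetric $\Lambda$ with $\Lambda^{aa}\preceq0$ and $\Lambda^{yy}\succeq0$ such that $O^*$ maximizes
\[
\tr\{L\mathcal A(O)\}=2\,\tr(O^\T WLS),\qquad L=J+\Lambda,
\]
over all $\|O\|\le1$.

The block $L^{aa}$ is negative definite, and its Schur complement $L^{yy}-L^{ya}(L^{aa})^{-1}L^{ay}$ is positive definite. So $L$ is invertible, and $WLS$ has a singular value decomposition $U\diag(\sigma_1,\dots,\sigma_p)V^\T$ with every $\sigma_i>0$. Now $\tr(O^\T WLS)=\sum_i\sigma_i(U^\T OV)_{ii}$. At the maximum, all diagonal entries of the contraction $U^\T OV$ equal $1$, which forces it to be $I$. Thus $O^*=UV^\T$ is orthogonal.

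In general, approximate $S$ by positive definite matrices, $W$ by invertible matrices, and $O_0$ by matrices of norm less than $1$. The resulting orthogonal matrices have a convergent subsequence. Its limit has the required property because $\mathcal K$ is closed.
\end{proof}

Lemma \ref{lem:gadget} underlies both negative results. In it and in its applications, $s=3/5$, $t=4/5$, and $\chi$ is the affine function $\chi(b)=1/2+(1+tb)/s^2$.

\begin{lemma}\label{lem:gadget}
Suppose that $\epsilon\ge0$ and that the real numbers $\xi,\eta,\nu$ satisfy
\[
\xi^2,\eta^2\le1+\epsilon,\qquad \nu^2\le(1+\epsilon-\xi^2)(1+\epsilon-\eta^2),\qquad
(\tfrac12-\xi)(\tfrac12-\eta)=-\tfrac34 .
\]
Let $b=\eta(\xi-s^2/2)/t+\nu$. If $\epsilon=0$, the only solutions are $(\xi,\eta,\nu)=(1,-1,0)$ and $(-1,1,0)$, with $\chi(b)=1$ and $0$, respectively. There is an absolute constant $\epsilon_0>0$ such that $\chi(b)$ is within $1/4$ of $\{0,1\}$ whenever $\epsilon\le\epsilon_0$.
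\end{lemma}

\begin{proof}
If $\epsilon=0$, both factors lie in $[-1/2,3/2]$. Their product is $-3/4$ only when they are at opposite endpoints, and then $\nu=0$. The values of $\chi(b)$ follow by substitution. If the last claim failed, a sequence of counterexamples with $\epsilon\to0$ would have a limit point contradicting the case $\epsilon=0$.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:ovb}--\ref{thm:single}}\label{sec:pf-thm}

\begin{proof}[Proof of Theorem \ref{thm:ovb}]
For (i), let $h$ be a vector of linear functions of $(x_K,u)$. The coefficient of $a$ in $h$ is unique by the invertibility assumption. Define the linear map
\[
\ell(h)=\bigl(-\text{coefficient of $a$ in $h$},\ \ \cov(h,y)\bigr).
\]
For $1\le k\le K$, we have $\ell(e_k)=W_k$, because $\tilde\theta_k=\cov(y,e_k)D_k^{-1/2}$. Applying $\ell$ to
\begin{equation}\label{eq:z}
z_{k-1}=T_kz_k+R_k^\T e_k
\end{equation}
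shows that the matrices $\ell(z_k)$ satisfy the recursion in \eqref{eq:rec}. They also satisfy its boundary conditions, because $z_0=T_0^{-1}(z_{-1}-R_0^\T D_0^{-1/2}a_{\perp c})$ and $\cov(z_K,y)=\cov(z_K,e_{K+1})D_{K+1}^{1/2}$. Hence $F_k=\ell(z_k)$.

The fit of $y$ on $(x_k,u)$ is its fit on $x_k$ plus $\cov(y,z_k)z_k=(F_k^y)^\T z_k$. Comparing coefficients of $a$ gives \eqref{eq:tau}. The coefficient of $m_k$ in $z_k$ is $-T_k^{-1}R_k^\T D_k^{-1/2}$, so comparing coefficients of $m_k$ gives
\[
D_k^{1/2}\theta_k^\T=W_k^y-R_kT_k^{-1}F_k^y .
\]
Likewise, the fit of $m_k$ on $(x_{k-1},u)$ is its fit on $x_{k-1}$ plus $D_k^{1/2}R_kz_{k-1}$. Thus $D_k^{-1/2}\beta_k=W_k^a-R_kF_{k-1}^a$, and \eqref{eq:psi} follows.

For (ii), take any $R_0,\dots,R_{K+1}$ with norms less than $1$. Let $z_{K+1}$ be a standard normal $q$-vector independent of the observables. Define $z_K,\dots,z_{-1}$ by \eqref{eq:z}, and put $u=z_{-1}$. The $e_k$ are mutually orthogonal with covariance $I$. By downward induction, $z_k$ has covariance $I$ and is orthogonal to $x_k$. Therefore $\cov(e_k,z_{k-1})=R_k$, and Definition \ref{def:R} applied to $u$ returns the given matrices. Finally, $u$ is a linear function of the observables plus $T_0\cdots T_{K+1}z_{K+1}$, so the invertibility assumption holds.
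\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We prove (i) in Steps 1--4. Part (ii) is immediate from (i). Step 5 proves (iii).

\medskip\noindent\emph{Step 1: the boundary conditions.}
The map $R_0\mapsto\Gamma=R_0T_0^{-1}$ is a bijection from the open unit ball onto all matrices of the same size, with inverse $\Gamma(I+\Gamma^\T\Gamma)^{-1/2}$. Moreover, $\|\Gamma\|^2=\|R_0\|^2/(1-\|R_0\|^2)$. By \eqref{eq:rec}, $\Gamma=D_0^{1/2}(F_0^a)^\T$ and $R_{K+1}=D_{K+1}^{-1/2}(F_K^y)^\T$. So the pairs $(F_0^a,F_K^y)$ allowed by \eqref{eq:model} are exactly those with
\begin{equation}\label{eq:bdry}
(F_0^a)^\T F_0^a\preceq\frac{\rho_0}{1-\rho_0}D_0^{-1},\qquad (F_K^y)^\T F_K^y\preceq\rho_{K+1}D_{K+1}.
\end{equation}

\medskip\noindent\emph{Step 2: necessity.}
Let $\tau\in\mathcal I$, choose $u$ as in Lemma \ref{lem:saturate}, and put $P_k=F_k^\T F_k$. Then \eqref{eq:s1} and \eqref{eq:s2} follow from \eqref{eq:tau} and \eqref{eq:bdry}.

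Fix $1\le k\le K$. If $\rho_k>0$, then $R_k=s_kU_k$ with $U_kU_k^\T=I$, and $T_k=I-U_k^\T U_k+t_kU_k^\T U_k$. With $X_k=U_kF_k$, the recursion becomes
\[
F_{k-1}=(I-U_k^\T U_k)F_k+U_k^\T(t_kX_k+s_kW_k).
\]
The two terms have orthogonal column spaces. Hence
\begin{equation}\label{eq:step}
P_{k-1}=P_k-X_k^\T X_k+(t_kX_k+s_kW_k)^\T(t_kX_k+s_kW_k),\qquad X_k^\T X_k\preceq P_k .
\end{equation}
If $\rho_k=0$, then $F_{k-1}=F_k$ and \eqref{eq:step} holds with $X_k=0$. Put $Y_k=X_k^\T X_k$ and $Z_k=X_k^\T W_k$. Expanding \eqref{eq:step} gives \eqref{eq:s3}. The matrix $G_k$ is the Gram matrix of $(X_k,W_k)$, which has $d_k$ rows. This gives \eqref{eq:s4} and the rank condition.

\medskip\noindent\emph{Step 3: reducing the ranks.}
Conversely, take a solution as in (i). We construct matrices $\bar X_k$ and $\bar W_k$ with $\min(d_k,p)$ rows.

If $d_k<p$, put $V_k=I$ and $\bar W_k=W_k$. By the rank condition, $G_k$ is the Gram matrix of a matrix with $d_k$ rows. After multiplication by an orthogonal matrix, that matrix has the form $(\bar X_k,\bar W_k)$.

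If $d_k\ge p$, choose a $d_k\times p$ matrix $V_k$ with orthonormal columns whose span contains the columns of $W_k$. Put $\bar W_k=V_k^\T W_k$, and obtain $\bar X_k$ by applying Lemma \ref{lem:round} to $(\bar W_k,Y_k,Z_k)$.

In both cases, $\bar W_k^\T\bar W_k=Q_k$, $\bar X_k^\T\bar X_k=Y_k$, and
\[
s_kt_k(\bar X_k^\T\bar W_k+\bar W_k^\T\bar X_k)=s_kt_k(Z_k+Z_k^\T)+\diag(-E_k,E_k')
\]
for some $E_k,E_k'\succeq0$. We pass $E_k$ toward the outcome and $E_k'$ toward the exposure by setting
\[
\bar P_k=P_k+\diag\Bigl(\sum_{j=1}^kE_j,\ \sum_{j=k+1}^KE_j'\Bigr).
\]
Then $\bar P_k\succeq P_k$, $\bar P_k^{ya}=P_k^{ya}$, $\bar P_0^{aa}=P_0^{aa}$, and $\bar P_K^{yy}=P_K^{yy}$. So $\bar P_0,\dots,\bar P_K$ satisfy \eqref{eq:s1} and \eqref{eq:s2} with the same $\tau$. Also,
\[
\bar P_{k-1}-\bar P_k=P_{k-1}-P_k+\diag(-E_k,E_k'),
\]
so \eqref{eq:step} holds with $(\bar P,\bar X,\bar W)$ in place of $(P,X,W)$.

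\medskip\noindent\emph{Step 4: constructing the confounder.}
Let $q=2p$, and choose a $q\times p$ matrix $F_K$ with Gram matrix $\bar P_K$. Suppose that $F_k$ has Gram matrix $\bar P_k$ for some $k\ge1$. Stack $\bar X_k$, $(\bar P_k-Y_k)^{1/2}$, and enough zero rows to form a $q\times p$ matrix. This matrix also has Gram matrix $\bar P_k$, so it equals $OF_k$ for an orthogonal $O$. Let $U_k$ consist of the first $\min(d_k,p)$ rows of $O$. Then $U_kU_k^\T=I$ and $U_kF_k=\bar X_k$.

Define $R_k=s_kV_kU_k$, which has $\|R_k\|^2=\rho_k$, and put
\[
F_{k-1}=T_kF_k+R_k^\T W_k=(I-U_k^\T U_k)F_k+U_k^\T(t_k\bar X_k+s_k\bar W_k).
\]
By the barred version of \eqref{eq:step}, $F_{k-1}$ has Gram matrix $\bar P_{k-1}$. Continue down to $F_0$. Condition \eqref{eq:s2} gives \eqref{eq:bdry}, so Step 1 supplies $R_0$ and $R_{K+1}$ that satisfy \eqref{eq:model} and the boundary conditions in \eqref{eq:rec}. By Theorem \ref{thm:ovb}, a confounder of dimension $2p$ has these parameters and generates $\tau$.

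\medskip\noindent\emph{Step 5: nonconvexity below the threshold.}
We first record some consequences of Step 2. For any $\tau\in\mathcal I$ and a fixed $k$, let $\Xi=t_kX_k^a+s_kW_k^a$, $H=X_k^y$, and $N=P_k-X_k^\T X_k\succeq0$. Equations \eqref{eq:s1} and \eqref{eq:step}, together with $\tilde\psi_k=(W_k^y)^\T W_k^a$, give
\begin{equation}\label{eq:local}
\begin{gathered}
\psi_k=(W_k^y-s_kH/t_k)^\T(W_k^a-s_k\Xi),\qquad
\tilde\tau_k-\tau_k=H^\T(\Xi-s_kW_k^a)/t_k+N^{ya},\\
N^{aa}=P_{k-1}^{aa}-\Xi^\T\Xi,\qquad N^{yy}=P_k^{yy}-H^\T H .
\end{gathered}
\end{equation}
Also, any $W_1,\dots,W_K$ and any $D_{K+1}\succ0$ occur with $D_0,\dots,D_K$ equal to identity matrices. Indeed, take $c=1$, independent standard normal vectors $e_j$, and
\begin{equation}\label{eq:gauss}
a=e_0,\qquad m_j=W_j^aa+e_j,\qquad y=\sum_{j=1}^K(W_j^y)^\T e_j+D_{K+1}^{1/2}e_{K+1}.
\end{equation}

Now let $d=d_k<p$. For all other mediator blocks, set $W_j=0$ and $\rho_j=0$, so that $F_{j-1}=F_j$. Set $\rho_k=s^2$, $\rho_0=\rho_{K+1}=1/2$, and $D_{K+1}=2I$. Then \eqref{eq:bdry} reads $P_{k-1}^{aa}\preceq I$ and $P_k^{yy}\preceq I$. Because $d\le p-1$, there is an integer $i$ with $1\le i\le\dim(a)$ and $1\le d-i+1\le\dim(y)$. With $\delta_1,\dots,\delta_d$ the standard basis and $M>0$, let
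\[
W_k^a=\Bigl(\frac s2\delta_1,\ M\delta_2,\dots,M\delta_i,\ 0,\dots,0\Bigr),\qquad
W_k^y=\Bigl(\frac s{2t}\delta_1,\ M\delta_{i+1},\dots,M\delta_d,\ 0,\dots,0\Bigr).
\]
Let $b$ denote the $(1,1)$ entry of $\tilde\tau_k-\tau_k$. Let $\psi^*$ be the matrix with $(1,1)$ entry $-3s^2/(4t)$ and zeros elsewhere.

Take $q=1$, $R_k=s\delta_1$, $F_0^a=(\xi,0,\dots,0)$, and $F_K^y=(\eta,0,\dots,0)$, with $(\xi,\eta)=(1,-1)$ or $(-1,1)$. Theorem \ref{thm:ovb} gives $\psi_k=\psi^*$ and $b=\eta(\xi-s^2/2)/t$. So $\mathcal I$ contains two points with $\psi_k=\psi^*$, one with $\chi(b)=1$ and one with $\chi(b)=0$. Their midpoint has $\psi_k=\psi^*$ and $\chi(b)=1/2$.

Suppose the midpoint belongs to $\mathcal I$ along a sequence $M\to\infty$, and apply \eqref{eq:local} to it. Let $\xi$ and $\eta$ now denote the first columns of $\Xi$ and $H$, and let $\nu$ be the $(1,1)$ entry of $N^{ya}$. Since $N\succeq0$, we have $\|\Xi\|,\|H\|\le1$ and $\nu^2\le(1-\|\xi\|^2)(1-\|\eta\|^2)$. Pass to a subsequence along which $(\xi,\eta,\nu)$ converges.

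The entries $(1,2),\dots,(1,i)$ of $\psi_k$ vanish. Dividing them by $M$ shows that $\eta_2=\dots=\eta_i=0$ in the limit. The first column of $\psi_k$ similarly gives $\xi_{i+1}=\dots=\xi_d=0$. Thus $\eta^\T\xi=\eta_1\xi_1$ in the limit, and the $(1,1)$ entries in \eqref{eq:local} give
\[
(\tfrac12-\xi_1)(\tfrac12-\eta_1)=-\tfrac34,\qquad b=\eta_1(\xi_1-s^2/2)/t+\nu .
\]
Lemma \ref{lem:gadget} with $\epsilon=0$ applies to $(\xi_1,\eta_1,\nu)$ and contradicts $\chi(b)=1/2$. Hence $\mathcal I$ is not convex for all large $M$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:single}]
Write $F_k=(f_k,g_k)$. By \eqref{eq:rec},
\[
f_k=T_k^{-1}(f_{k-1}-R_k^\T v_k),\qquad g_{k-1}=T_kg_k+R_k^\T w_k .
\]
So $f_k$ depends only on $R_0,\dots,R_k$, and $g_k$ depends only on $R_{k+1},\dots,R_{K+1}$. We claim that, for every $q\ge1$, their ranges are the closed balls in $\mathbb R^q$ given by
\begin{equation}\label{eq:balls}
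\|f_k\|\le\lambda_k,\qquad\|g_k\|\le\mu_k .
\end{equation}

The bounds for $f_0$ and $g_K$ are \eqref{eq:bdry}. The bound for $f_k$ follows by induction from $\|T_k^{-1}\|\le1/t_k$. For a unit vector $\alpha$, put $\sigma=\|R_k\alpha\|\le s_k$. Then $\|T_k\alpha\|=(1-\sigma^2)^{1/2}$, so by downward induction
\[
\alpha^\T g_{k-1}\le(1-\sigma^2)^{1/2}\mu_k+\sigma\|w_k\| .
\]
The maximum of the right side over $\sigma\in[0,s_k]$ is $\mu_{k-1}$. Let $\sigma_k$ be a maximizer.

For attainment, fix a unit vector $\alpha$ and $\kappa\in[0,1]$. Let $\bar v_j$ and $\bar w_j$ be unit vectors in the directions of $v_j$ and $w_j$, chosen arbitrarily for zero vectors. Take
\begin{align*}
R_0&=\kappa s_0\alpha^\T,&R_j&=-\kappa s_j\bar v_j\alpha^\T\quad(1\le j\le k),\\
R_{K+1}&=\kappa s_{K+1}\alpha^\T,&R_j&=\kappa\sigma_j\bar w_j\alpha^\T\quad(k<j\le K).
\end{align*}
Then $f_k$ and $g_k$ are nonnegative multiples of $\alpha$. Their lengths are continuous in $\kappa$, vanish at $\kappa=0$, and equal $\lambda_k$ and $\mu_k$ at $\kappa=1$. This proves the claim. By Theorem \ref{thm:ovb}(ii), $f_k$ and $g_k$ vary independently, so (i) follows from \eqref{eq:tau}.

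For (ii), equation \eqref{eq:psi} gives
\begin{equation}\label{eq:prod}
\psi_k=(w_k+\eta)^\T(v_k+\xi),\qquad\xi=-R_kf_{k-1},\qquad\eta=-R_kT_k^{-1}g_k,
\end{equation}
where $f_{k-1}$, $R_k$, and $g_k$ vary independently. By \eqref{eq:balls}, $\|\xi\|\le r_k$ and $\|\eta\|\le r_k'$. Taking $q=d_k$ and $R_k=s_kI$ attains every such pair. With $q=1$, the vectors $\xi$ and $\eta$ are collinear, and every collinear pair within the bounds is attained with $\|R_k\|=s_k$. Both sets of pairs are compact and connected, so the range of $\psi_k$ is a closed interval.

Since \eqref{eq:prod} is affine in each of $\xi$ and $\eta$, its extremes are attained with $\|\xi\|=r_k$ and $\|\eta\|=r_k'$. Write $\eta^\T\xi=r_kr_k'\omega$, so that
\[
\psi_k=\tilde\psi_k+r_kr_k'\omega+w_k^\T\xi+v_k^\T\eta .
\]
For collinear pairs, we may take $\omega=\pm1$. The sum of the last two terms then has extremes $\pm\|r_kw_k+\omega r_k'v_k\|=\pm h_k(\omega)$. This covers $d_k=1$ and scalar $u$.

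Otherwise, $d_k\ge2$ and every $\omega\in[-1,1]$ is possible. Given $\omega$, let $\Gamma$ be the $2\times2$ Gram matrix of $(\xi,\eta)$. The pairs with this Gram matrix are $U\Gamma^{1/2}$ with $U^\T U=I$. The extremes of $w_k^\T\xi+v_k^\T\eta$ over $U$ are plus and minus the sum of the two singular values of $(w_k,v_k)\Gamma^{1/2}$. With $\Gamma'$ the Gram matrix of $(w_k,v_k)$, the square of this sum is
\[
\tr(\Gamma\Gamma')+2(\det\Gamma\det\Gamma')^{1/2}=h_k(\omega)^2 .
\]
Optimizing over $\omega$ completes the proof.
\end{proof}

\subsection{Proofs of Propositions \ref{prop:Q}--\ref{prop:hard}}

\begin{proof}[Proof of Proposition \ref{prop:Q}]
By definition, $Q_k^{ya}=\tilde\theta_k\tilde\beta_k=\tilde\psi_k$. The orthogonal decomposition $y_{\perp x_{k-1}}=y_{\perp x_k}+(W_k^y)^\T e_k$ gives $Q_k^{yy}$.

Let $L$ be the matrix that maps $(a,m_1,\dots,m_k)_{\perp c}$ to $(e_0,\dots,e_k)$. The latter vector has covariance $I$, so the former has inverse covariance $L^\T L$. The $a$ block of $L^\T L$ is $D_0^{-1}+\sum_{j=1}^kQ_j^{aa}$. By block inversion, it also equals $\cov(a_{\perp c,m_1,\dots,m_k})^{-1}$. Taking differences in $k$ gives $Q_k^{aa}$.
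\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:hard}]
We reduce from satisfiability with at most three literals per clause, which is NP-complete \citep{karp1972}. Fix an integer $M\ge5$ with $(1+5/M)^2\le1+\epsilon_0$, where $\epsilon_0$ is the constant in Lemma \ref{lem:gadget}. For a formula with $n$ variables, use \eqref{eq:gauss} with $K=3n$, $D_{K+1}=1$, and
\[
W_{3i-2}=\Bigl(\frac{tM^i}{s},\,0\Bigr),\qquad
W_{3i-1}=\Bigl(\frac{sM^i}{2},\,\frac{s}{2tM^i}\Bigr),\qquad
W_{3i}=\Bigl(0,\,\frac1{sM^i}\Bigr)\qquad(1\le i\le n).
\]
Set $\rho_0=\rho_{K+1}=0$ and all other $\rho_k=s^2$. Let $\chi_i=\chi(\tilde\tau_{3i-1}-\tau_{3i-1})$, and represent the two literals of variable $i$ by $\chi_i$ and $1-\chi_i$. The polyhedron $\mathcal N$ requires $\psi_{3i-1}=-3s^2/(4t)$ for all $i$, and requires the literals in each clause to sum to at least $1$. All inputs are rational and can be computed in polynomial time.

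Suppose $\tau\in\mathcal I\cap\mathcal N$. The numbers $l_i=M^{-i}\lambda_{3i-2}$ satisfy $l_1=1$ and $l_{i+1}=1+(l_i+s^2/2)/(Mt^3)$, so $l_i\le1+5/M$ by induction. Also, $\mu_K=0$ and $\mu_{k-1}\le\mu_k+s|w_k|$ imply
\[
M^i\mu_{3i-1}\le1+2\sum_{j\ge1}M^{-j}\le1+5/M .
\]
Apply \eqref{eq:local} at $k=3i-1$, where $P_{k-1}^{aa}\le\lambda_{k-1}^2$ and $P_k^{yy}\le\mu_k^2$ by \eqref{eq:balls}. Then $(\xi,\eta,\nu)=(M^{-i}\Xi,M^iH,N^{ya})$ satisfies the conditions of Lemma \ref{lem:gadget} with $\epsilon=\epsilon_0$ and $b=\tilde\tau_k-\tau_k$. Each $\chi_i$ is therefore within $1/4$ of $\{0,1\}$. Rounding gives a satisfying assignment, because a clause whose literals all round to $0$ would have sum at most $3/4$.

Conversely, take a satisfying assignment. Let $\xi_i=1$ for true variables, $\xi_i=-1$ for false variables, and $\eta_i=-\xi_i$. With $q=n$ and the standard basis $\delta_1,\dots,\delta_n$, set $R_0=R_{K+1}=0$ and
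\[
R_{3i-2}=-s\xi_i\delta_i^\T,\qquad R_{3i-1}=s\delta_i^\T,\qquad R_{3i}=s\eta_i\delta_i^\T .
\]
All $T_k$ are diagonal. By \eqref{eq:rec}, $f_{3i-1}$ is supported on coordinates $1,\dots,i$, and $g_{3i-1}$ on coordinates $i,\dots,n$. The $i$th coordinates of $f_{3i-2}$, $f_{3i-1}$, and $g_{3i-1}$ are $M^i\xi_i$, $M^i(\xi_i-s^2/2)/t$, and $M^{-i}\eta_i$. Theorem \ref{thm:ovb} thus gives a point of $\mathcal I$ with $\psi_{3i-1}=-3s^2/(4t)$ and $\tilde\tau_{3i-1}-\tau_{3i-1}=\eta_i(\xi_i-s^2/2)/t$. Its $\chi_i$ are the truth values of the assignment, so it belongs to $\mathcal N$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:rv}}\label{sec:pf-cor}

\begin{proof}
Rescale $a$ and $y$, and change the sign of $y$ if needed, so that $D_0=D_2=1$ and $\tilde\psi_1=\iota$. Write $(v,w)=W_1$. Proposition \ref{prop:Q} gives $\|v\|^2=A$, $\|w\|^2=B$, and $w^\T v=\iota$. Both radii $r_1$ and $r_1'$ equal $r=\rho/(1-\rho)^{1/2}$, which is increasing in $\rho$ with inverse $\varphi$.

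For (i), first let $u$ or $m$ be a scalar. We have $r_{\rm s}=(\|v+w\|-\|v-w\|)/2$. Put $\bar r=(\|v+w\|+\|v-w\|)/2$, so that $r_{\rm s}\bar r=\iota$. By Theorem \ref{thm:single}(ii), the least value of $\psi_1$ is the smaller of
\[
\iota+r^2-r\|v+w\|=(r_{\rm s}-r)(\bar r-r),\qquad
\iota-r^2-r\|v-w\|=(r_{\rm s}-r)(\bar r+r).
\]
Both are positive for $r<r_{\rm s}$ and vanish at $r=r_{\rm s}$.

Next let $\dim(m)\ge2$ and let $u$ be unrestricted. By \eqref{eq:prod}, $\psi_1$ ranges over the inner products of points in the balls of radius $r$ around $v$ and $w$. Let $\gamma\in[0,\pi/2)$ be the angle between $v$ and $w$. A triangle with sides $\|v\|$ and $\|w\|$ enclosing the angle $\pi/2+\gamma$ has third side
\[
L=\{A+B+2(AB-\iota^2)^{1/2}\}^{1/2}.
\]
Its other angles are acute and sum to $\pi/2-\gamma$. By the law of sines, their sines are $r_{\rm v}/\|v\|$ and $r_{\rm v}/\|w\|$, where $r_{\rm v}=\iota/L$. In particular, $r_{\rm v}<\min(\|v\|,\|w\|)$. For $r\le r_{\rm v}$, the largest angle between points of the two balls is
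\[
\gamma+\arcsin(r/\|v\|)+\arcsin(r/\|w\|).
\]
The triangle inequality for angles gives this upper bound, and tangent vectors in a plane containing $v$ and $w$ attain it. It first equals $\pi/2$ at $r=r_{\rm v}$, which proves (i).

For (ii), we may assume $\dim(m)\ge2$. The inequality $\RV_{\rm v}\le\RV_{\rm s}$ holds by definition. Moreover,
\[
2\bar r^2=A+B+\{(A+B)^2-4\iota^2\}^{1/2}\ge A+B+(4AB-4\iota^2)^{1/2}=L^2,
\]
with equality when $A=B$. Hence $r_{\rm s}/r_{\rm v}=L/\bar r\le\sqrt2$. Since $\varphi(r)=r\{1-\varphi(r)\}^{1/2}$,
\[
\frac{\RV_{\rm s}}{\RV_{\rm v}}=\frac{r_{\rm s}}{r_{\rm v}}\Bigl(\frac{1-\RV_{\rm s}}{1-\RV_{\rm v}}\Bigr)^{1/2}\le\sqrt2 .
\]
Finally, use \eqref{eq:gauss} with unit vectors $v$ and $w$ whose inner product $\iota$ decreases to $0$. Then $r_{\rm s}/r_{\rm v}=\sqrt2$ and both robustness values tend to $0$, so their ratio tends to $\sqrt2$.
\end{proof}

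\end{document}
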